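# Slow Planning Explores: The Effective Threshold of Incremental Model-based Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

RTDP-RMAX replaces the planning phase of $R_{\max}$ with one Bellman backup per step in order to save computation. We ask whether withholding computation also makes the agent explore, and by how much. Let $H=1/(1-\gamma)$, let $S$ be the number of states, and let $B$ bound the span of the optimal value function. We prove that the best accuracy RTDP-RMAX can guarantee with threshold $m$ is, up to logarithmic factors,
$$H\min\Big\{1,\sqrt{B/(m+H/S)}\Big\}.$$
The upper and lower bounds match in all four parameters, so the algorithm acts as if its threshold were $m+H/S$. In particular, the case $m=1$, a greedy maximum-likelihood learner with no bonus, prior or randomization, is near-optimal once $H\gg SB$. An agent that solves the same model can lose a constant fraction of the optimal value in a one-state problem. We also give polynomial learning-time guarantees and show how additional backups erode the effect.

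## 1 Introduction

This paper concerns the exploration that a reinforcement-learning agent obtains by planning slowly. Strehl, Li and Littman (2006) introduced RTDP-RMAX, which keeps the empirical model of $R_{\max}$ but backs up only the state-action pair just tried. Both algorithms explore through a threshold $m$: a pair keeps the largest possible value until it has been tried $m$ times. That paper treats the missing backups as a handicap and shows that the handicap is small.

One of its tables suggests something more. When the model was allowed to grow, the best threshold in its bandit-like task was 9 for $R_{\max}$ and 1 for RTDP-RMAX. With $m=1$, the algorithm trusts its first sample and has no visible means of exploring.

We ask how large a threshold the missing backups are worth. The answer is $H/S$, in the sense that the accuracy limit of RTDP-RMAX is, up to logarithmic factors,
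$$\epsilon^*=H\min\Big\{1,\sqrt{\frac{B}{m+H/S}}\Big\}.\tag{1}$$
Above this limit, the agent makes finitely many mistakes with high probability (Proposition 2). If it accepts only backups that lower a value, the number is polynomial (Proposition 3). Below the limit, it can make infinitely many (Proposition 5). The unmodified algorithm with $m=1$ also has sublinear regret in every weakly communicating MDP, for a suitable discount factor (Proposition 4). Finally, the term $H/S$ shrinks as backups are added and disappears when the model is solved (Propositions 6 and 7).

## 2 Definitions and Notation

We consider a finite Markov Decision Process (MDP) with $S$ states, at most $A$ actions per state, and discount factor $\gamma<1$. Write $H=1/(1-\gamma)$. Each try of a pair $x=(s,a)$ produces an independent sample consisting of a reward in $[0,1]$ and a next state. We regard the samples of each pair as drawn in advance.

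The mean reward is $R(x)$. The next-state distribution is $T(\cdot|x)$, supported on at most $K$ states. For a function $g$ on states, $T_xg$ and $\mathrm{Var}_x(g)$ are its mean and variance under $T(\cdot|x)$.

Fix an optimal stationary policy $\pi^*$ with value functions $V^*$ and $Q^*$. The *gap* of $x=(s,a)$ is $\Delta(x)=V^*(s)-Q^*(x)$. Throughout, $B\in[1,H]$ is an upper bound on the *span* $\max V^*-\min V^*$. The agent is not told $B$. The notation $\tilde O$ hides polylogarithmic factors in the parameters of the statement.

## 3 Problem Definition

The agent follows one trajectory without resets. At timestep $t$ it tries $x_t=(s_t,a_t)$ and observes $r_t$ and $s_{t+1}$. Let $E_t$ denote expectation given the history before this observation. The agent's loss is
$$\mathrm{loss}_t=V^*(s_t)-E_t\sum_{j\ge0}\gamma^jr_{t+j}=E_t\sum_{j\ge0}\gamma^j\Delta(x_{t+j}).$$
Timestep $t$ is an *$\epsilon$-mistake* if $\mathrm{loss}_t>\epsilon$. The number of $\epsilon$-mistakes is the *sample complexity* of Kakade (2003).

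The usual analysis fixes $\epsilon$ and finds a sufficient $m$. We fix $m$ and determine the accuracies $\epsilon$ at which the sample complexity is finite with high probability in every MDP of the given size and span.

We also consider the *regret* after $N$ steps. This is the largest expected undiscounted $N$-step reward of any policy from $s_1$, minus that of the agent.

## 4 Reinforcement-Learning Algorithms

### 4.1 The RTDP-RMAX Algorithm

The agent starts with $Q_1\equiv H$ and sets $V_t(s)=\max_aQ_t(s,a)$. It acts greedily, breaking ties in a fixed order. Let $n_t$ be the number of tries of $x_t$ up to and including timestep $t$. Let $\hat R$ and $\hat T$ be the empirical reward and transition function of these $n_t$ samples. If $n_t\ge m$, the agent performs the backup
$$Q_{t+1}(x_t)=\hat R+\gamma\hat TV_t.\tag{2}$$
No other value changes. We call this the *plain* version. It is the algorithm of Section 4.1 of Strehl et al. (2006), and for $m=1$ it is greedy Adaptive-RTDP.

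The *guarded* version accepts the backup only if it lowers $Q_t(x_t)$. The original analysis uses a similar guard and also freezes the model after $m$ samples. We never freeze it. In both versions all values stay in $[0,H]$. Our statements cover both unless they say otherwise.

### 4.2 Related Algorithms

Barto et al. (1995) introduced Adaptive-RTDP and randomized its actions to make it explore. Efroni et al. (2019) showed that, with exploration bonuses, one-step planning matches the regret bounds of full planning. Bonuses also give sample complexity $\tilde O(SAH^{5.5}/\epsilon^2)$ (Zhang et al., 2021) and regret of order $\sqrt N$ (see Zamir et al., 2026).

Optimistic initial values alone are known to suffice in deterministic goal-directed problems (Koenig & Simmons, 1996). Very large initial values also suffice for Q-learning (Even-Dar & Mansour, 2001). There, small step sizes let each pair retain a share of its own initial value. Equation 2 has no step size and overwrites that value at the first backup.

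Closest to our question is a remark of Szita and Lőrincz (2008). They observe that model-based updates wash out optimistic initial values, so that planning and this form of exploration conflict. They respond by moving the optimism into the model. We know of no earlier guarantee for greedy Adaptive-RTDP in general stochastic MDPs, and of no earlier quantification of this conflict.

### 4.3 Comparison of RTDP-RMAX and $R_{\max}$

Suppose an optimal action is unlucky in its first $n$ tries. An agent that solves its model, as $R_{\max}$ does (Brafman & Tennenholtz, 2002), charges this error at every imagined future visit. The error is multiplied by as much as $H$, and the action may never be tried again.

RTDP-RMAX uses the $n$-sample estimate in exactly one backup. To back up the pair again, it must collect another sample. Every long chain of dependent backups therefore consists mostly of well-sampled estimates. Proposition 1 makes this precise.

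## 5 Theoretical Analysis

We first collect concentration and convergence facts. We then prove the upper bounds and construct an MDP that matches them.

### 5.1 General Framework

Fix $0<\delta<1$, which is used only in the analysis. Define
$$\iota=\lceil\log_2(3mH^2)\rceil,\qquad L=\ln\frac{4SAK(\iota+1)}{\delta},\qquad \Phi=\min\Big\{\frac Hm,\ S(1+\ln H)\Big\},$$
$$\eta=\sqrt{\frac{L\Phi}{BH}},\qquad \alpha=12\eta BH=12\sqrt{BHL\Phi}.$$
Then $\min\{\alpha,H\}=\tilde O(\epsilon^*)$. Our upper bounds are trivial when $\alpha\ge H$, so in proving them we assume $\eta B<1/12$. Since $\Phi\ge1/m$, we have $\eta B\ge1/(mH)$ and $1/\eta\le mH$.

**Lemma 1** *Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and let $\lambda>0$ satisfy $\lambda|X_1-\mu|\le1$. For any $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,*
$$\frac1n\sum_{i\le n}(X_i-\mu)\le\lambda\sigma^2+\frac{\Lambda}{\lambda n}\quad\text{for all }n.$$
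*The same holds with $\mu-X_i$ in place of $X_i-\mu$.*

**Proof:** Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\lambda\sum_{i\le n}(X_i-\mu)-n\lambda^2\sigma^2)$ is a nonnegative supermartingale. Apply Ville's inequality. □

Let $h=V^*-\min V^*$ and define
$$U=V^*+\eta(h^2-B^2),\qquad W=V^*-\eta h^2-\alpha.$$
The quadratic terms absorb variances. This device follows the quasi-optimism analysis of Lee and Oh (2025); Zurek and Chen (2024) give related variance bounds in terms of the span. The coordinatewise argument for (C3) below is standard (Azar et al., 2017).

**Lemma 2** *With probability at least $1-\delta$, the following hold for every pair $x=(s,a)$ and every $n\ge1$, where $\hat R$ and $\hat T$ use the first $n$ samples of $x$.*

*(C1) If $a=\pi^*(s)$, then $\hat R+\gamma\hat TU\ge U(s)-3\eta B-8L/(\eta n)$.*

*(C2) $\hat R+\gamma\hat TW\le W(s)-\frac56\Delta(x)+15\eta B+8L/(\eta n)$.*

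*(C3) Every function $D$ with values in $[0,3H]$ satisfies*
$$\hat TD-T_xD\le\frac{\mathrm{Var}_x(D)}{10H}+\eta B+\frac{20HKL}{n}.$$

**Proof:** Let $v=\mathrm{Var}_x(h)$. The Bellman equation gives $h(s)-\gamma T_xh\le1+\Delta(x)$. Hence
$$\gamma T_x(h^2)-h(s)^2\ge\gamma v+(\gamma T_xh)^2-h(s)^2\ge\gamma v-2B(1+\Delta(x)).$$
Using $\alpha/H=12\eta B$ and $2\eta B\le1/6$, we obtain
$$R(x)+\gamma T_xU\ge U(s)+\eta\gamma v-2\eta B\qquad\text{if }a=\pi^*(s),$$
$$R(x)+\gamma T_xW\le W(s)-\tfrac56\Delta(x)-\eta\gamma v+14\eta B.$$
Both $U$ and $W$ are 2-Lipschitz functions of $h$. So the samples $r+\gamma U(s')$ and $r+\gamma W(s')$ have range at most $3B$ and variance at most $\frac12+8\gamma v$. Lemma 1 with $\lambda=\eta/8$ and $\Lambda=L$ gives (C1) and (C2).

For (C3), apply Lemma 1 in both directions to each possible next state $y$ and each $\lambda\in\{1,\frac12,\dots,2^{-\iota}\}$. This gives
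$$|\hat T(y)-T(y|x)|\le\lambda T(y|x)+L/(\lambda n).$$
Put $\omega_y=|D(y)-T_xD|$. For each $y$, use the least such $\lambda$ with $\lambda\ge\omega_y/(20H)$. It satisfies $\lambda\le\omega_y/(10H)+2^{-\iota}$. Multiplying by $\omega_y$ and summing over $y$ proves (C3), because $3H2^{-\iota}\le1/(mH)\le\eta B$.

We applied Lemma 1 at most $4SAK(\iota+1)$ times, so a union bound finishes the proof. □

Let $\tau$ be the first timestep $t$ at which one of (C1)–(C3) fails for $(x_t,n_t)$. Then $\Pr(\tau<\infty)\le\delta$, and the event $t\le\tau$ is determined before the $t$th observation.

**Lemma 3** *Almost surely, $Q_t$ converges to a limit $Q_\infty$. Every pair $x=(s,a)$ tried infinitely often satisfies $V_\infty(s)=Q_\infty(x)\le R(x)+\gamma T_xV_\infty$, with equality in the plain version.*

**Proof:** The empirical model of a pair tried infinitely often converges to the true one. Guarded values converge by monotonicity.

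In the plain version, let $\overline Q$ and $\underline Q$ be the upper and lower limits of $Q_t$. They agree on pairs tried finitely often. On other pairs, Equation 2 gives $\overline Q(x)-\underline Q(x)\le\gamma\|\overline Q-\underline Q\|_\infty$. So they agree everywhere.

The remaining claims follow by taking limits along the tries of $x$. □

### 5.2 RTDP-RMAX Analysis

We begin by showing that the values remain nearly optimistic without any bonus.

**Proposition 1** *For all $t\le\tau$ and all states $s$, we have $V_t(s)\ge V^*(s)-\alpha$.*

**Proof:** Let $d_t=\max_s\big(U(s)-Q_t(s,\pi^*(s))\big)_+$. Then $d_1=0$ and $V_t\ge U-d_t$. The quantity $d_t$ changes only when some pair $(s,\pi^*(s))$ is backed up. At such a timestep $t<\tau$, (C1) gives
$$d_{t+1}\le\max\Big\{d_t,\ \gamma d_t+3\eta B+\frac{8L}{\eta n_t}\Big\}.$$
By induction, there is a finite, possibly empty, sequence $t>t_0>t_1>\cdots$ of such timesteps with
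$$d_t\le\sum_j\gamma^j\Big(3\eta B+\frac{8L}{\eta n_{t_j}}\Big).$$
A pair is backed up at most once at each value of its count. Thus each integer $n\ge m$ occurs at most $S$ times among the $n_{t_j}$. By rearrangement,
$$\sum_j\frac{\gamma^j}{n_{t_j}}\le\sum_{j\ge0}\frac{\gamma^j}{m+\lfloor j/S\rfloor}\le\min\Big\{\frac Hm,\ S\sum_{j\ge0}\frac{\gamma^j}{j+1}\Big\}\le\Phi.$$
Therefore $V^*-V_t\le\eta B^2+3\eta BH+8L\Phi/\eta\le\alpha$. □

**Proposition 2** *With probability at least $1-\delta$, $\limsup_t\mathrm{loss}_t\le\alpha$. On this event the sample complexity is finite for every $\epsilon>\alpha$.*

**Proof:** Let
$$z_t=\big(V_t(s_t)-R(x_t)-\gamma T_{x_t}V_t\big)_++\|V_{t+1}-V_t\|_\infty.$$
These variables are bounded and tend to zero by Lemma 3. Iterating $V_t(s_t)\le E_t[r_t+\gamma V_{t+1}(s_{t+1})+z_t]$ gives
$$\mathrm{loss}_t\le V^*(s_t)-V_t(s_t)+H\,E_t\sup_{j\ge t}z_j.$$
The last term tends to zero almost surely, by dominated convergence for conditional expectations. Apply Proposition 1 on the event $\tau=\infty$. □

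Finite-time bounds need a potential argument. As in Efroni et al. (2019), we charge progress to the fall in the value table. Here the argument must also tolerate values that rise. Define
$$\tilde\Delta_t=\Delta(x_t)\mathbf 1[t\le\tau]+H\,\mathbf 1[t=\tau].$$

**Lemma 4** *There are random variables $F_t\in[0,6H]$ and $b_t$ such that, for all $t$,*
$$E_t\tilde\Delta_t\le3E_t[\gamma F_{t+1}-F_t+b_t]+11\alpha/H.\tag{3}$$
*Every sum $b_1+\dots+b_N$ is at most a deterministic $\Gamma=\tilde O(SA(m+K)H)$. In the guarded version, $b_t\ge0$.*

**Proof:** Let $f(z)=z+z^2/(4H)$ and define
$$\psi_t(s,a)=f(Q_t(s,a)-W(s)),\qquad D_t=V_t-W,\qquad g_t=\psi_t(x_t)-\psi_{t+1}(x_t).$$
All arguments of $f$ lie in $[-H,3H]$. There, $\frac12\le f'\le\frac52$ and $-\frac34H\le f\le\frac{21}4H$. Greediness gives $\psi_t(x_t)=f(D_t(s_t))$, and Proposition 1 gives $D_t\ge0$ for $t\le\tau$.

Suppose $t<\tau$ and $n_t\ge m$, and write $x=x_t$. By (C2) and (C3),
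$$Q_{t+1}(x)-W(s_t)\le\gamma T_xD_t+P-\tfrac56\Delta(x),$$
where
$$P=\frac{\gamma\mathrm{Var}_x(D_t)}{10H}+16\eta B+\frac{20H(m+K)L}{n_t}.$$
The mean value theorem gives $\psi_{t+1}(x)\le f(\gamma T_xD_t)+\frac52P-\frac13\Delta(x)$. Moreover,
$$f(\gamma T_xD_t)\le\gamma f(T_xD_t)=\gamma T_xf(D_t)-\frac{\gamma\mathrm{Var}_x(D_t)}{4H}.$$
The variance terms cancel, leaving
$$\tfrac13\Delta(x)\le\gamma T_xf(D_t)-\psi_t(x)+g_t+40\eta B+\frac{50H(m+K)L}{n_t}+6H\,\mathbf 1[t=\tau].\tag{4}$$
Equation 4 holds for all $t\le\tau$. Indeed, if $n_t<m$ or $t=\tau$, its last two terms total at least $6H\ge\frac13\Delta(x)+\psi_{t+1}(x)$.

Next let $I_t=\mathbf 1[s_{t+1}=s_t]$ and $\sigma(s,a)=T(s|s,a)$. Only the value at $s_t$ changes, so
$$f(D_t(s_{t+1}))\le\psi_{t+1}(x_{t+1})+I_tg_t.$$
The new sample has weight $1/n_t$ in Equation 2. Given the history, $g_t$ therefore lies in an interval of length at most $5H/(2n_t)$. Its covariance with $I_t$ is then at most $H/n_t$, and so
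$$T_xf(D_t)\le E_t[\psi_{t+1}(x_{t+1})+\sigma(x)g_t]+H/n_t.\tag{5}$$

For $t>\tau$, set $F_t=b_t=0$. For $t\le\tau$, set $F_t=\psi_t(x_t)$ and
$$b_t=(1+\gamma\sigma(x_t))g_t+\Big(\frac{51H(m+K)L}{n_t}-4\eta B\Big)_++13H\,\mathbf 1[t=\tau].$$
Equations 4 and 5 imply Equation 3, since $3\cdot44\eta B=11\alpha/H$. The term $13H$ covers the last term of Equation 4, the truncation of $F_{\tau+1}$, and the extra $H$ in $\tilde\Delta_\tau$.

For each pair, the first term of $b_t$ telescopes to at most $12H$. The second vanishes once $n_t>13mH^2(m+K)L$, so it sums to $\tilde O(H(m+K))$. This gives $\Gamma$. In the guarded version $g_t\ge0$, and hence $b_t\ge0$. □

**Proposition 3** *For every $\epsilon\ge22\alpha$, with probability at least $1-2\delta$, the guarded version has sample complexity*
$$\tilde O\Big(\frac{SA(m+K)H^2}{\epsilon}\Big).$$

**Proof:** Let $t\le\tau$. Since $\mathrm{loss}_{\tau+1}\le H$, a discounted sum of Equation 3 gives
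$$\mathrm{loss}_t\le E_t\sum_j\gamma^j\tilde\Delta_{t+j}\le11\alpha+3E_t\sum_j\gamma^jb_{t+j}.$$
A mistake at $t\le\tau$ thus forces $E_t\sum_j\gamma^jb_{t+j}>\epsilon/6$. The $b_t$ are nonnegative and sum to at most $\Gamma$. So, given any history, the expected number of further mistakes up to time $\tau$ is at most $\nu=6H\Gamma/\epsilon$.

By Markov's inequality, each further batch of $\lceil2\nu\rceil$ such mistakes has conditional probability at most $1/2$. Hence $\lceil\log_2(1/\delta)\rceil$ batches occur with probability at most $\delta$. Finally, $\Pr(\tau<\infty)\le\delta$. □

**Proposition 4** *With $m=1$, the regret after $N$ steps is*
$$\tilde O\big(N\sqrt{SB/H}+SAKH\big).$$

**Proof:** By the definition of $\Delta$, every policy satisfies
$$E\sum_{t\le N}r_t=E\Big[V^*(s_1)-V^*(s_{N+1})+\sum_{t\le N}\big(V^*(s_{t+1})/H-\Delta(x_t)\big)\Big].$$
The regret is therefore at most $B+NB/H+E\sum_{t\le N}\Delta(x_t)$. Summing Equation 3 bounds the last expectation by $11\alpha N/H+3\Gamma+18H+\delta NH$. Take $\delta=1/(2NH)$ and use $B\le H$. □

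#### 5.2.1 Remarks on the Bounds

In a weakly communicating MDP, the span of $V^*$ is at most twice the span of the optimal bias function, for every $\gamma$ (Wei et al., 2020, Lemma 2). So $B$ stays bounded as $H$ grows. Choosing $H=\max\{1,(N/(S^{3/2}A))^{2/3}\}$ gives greedy Adaptive-RTDP regret $\tilde O(\sqrt B\,SA^{1/3}N^{2/3})$, without knowledge of $B$. This rate is slower than the one achieved with bonuses.

In an arbitrary MDP we may take $B=H$. Then some $m=\tilde O(H^3/\epsilon^2)$ meets the condition of Proposition 3 and gives sample complexity $\tilde O(SAH^5/\epsilon^3+SAKH^2/\epsilon)$. The bound of Strehl et al. (2006), proved for a frozen model, is $\tilde O(S^2AH^6/\epsilon^3)$.

### 5.3 A Matching Lower Bound

**Proposition 5** *There is an absolute constant $c>0$ with the following property. For either version and all $S\ge3$, $m\ge1$, $H\ge8$ and $B\in[1,H]$, there is an MDP with at most $S$ states, at most two actions per state and span at most $B$ in which*
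$$\Pr\big(\limsup_t\mathrm{loss}_t\ge c\,\epsilon^*/\sqrt{\ln H}\big)\ge c.$$

The MDP is a chain of blocks that the agent discovers from the bottom up. Each new block drains into states whose values have already settled, so it loses its initial optimism quickly.

#### 5.3.1 The Construction

We may assume $B\le H/8$, at the cost of a constant factor. For a large absolute constant $C$, let
$$k=\min\Big\{\Big\lfloor\frac{S-1}2\Big\rfloor,\Big\lfloor\frac H{8B}\Big\rfloor\Big\},\qquad p=\frac1{8B},\qquad q=\frac kH,$$
$$J=\Big\lceil Cp\Big(m+\frac{\ln H}q\Big)\Big\rceil,\qquad\theta=\frac1{8000\sqrt J}.$$
Then $1/H\le q\le p\le1/8$ and $J\ge C$. Since $H/k\le4H/S+16B$, we have $\theta H=\Omega(\epsilon^*/\sqrt{\ln H})$.

For the rest of Section 5.3, we subtract $1/2$ from all rewards and $H/2$ from all values. The start state is $u_0$. Block $i$, for $1\le i\le k$, has states $u_i$ and $w_i$. Rewards are independent of transitions, and unlisted probability goes to a self-loop.

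| State and action | Reward | Transitions |
|---|---|---|
| $u_0$ | $0$ | to each $u_i$ with probability $\rho_i$ |
| $u_i$, safe | uniform on $[-2\theta,0]$ | to $u_{i-1}$ with probability $q$ |
| $u_i$, risky | uniform on $[\gamma/8-\theta,\gamma/8+\theta]$ | to $u_{i-1}$ with probability $q$; to $w_i$ with probability $p$ |
| $w_i$ | $-\gamma/8-B/H$ | to $u_i$ with probability $p$ |

The Bellman equation shows that $V^*(u_i)=0$ and $V^*(w_i)=-B$. Risky is optimal, and safe has gap $\theta$. The probabilities $\rho_i>0$ are chosen in Lemma 6.

**Definition 1** *Block $i$ has a steady exit if there is a $v\in[-2\theta H,\theta]$ such that $|V_t(u_{i-1})-v|\le\theta$ at all timesteps from the first visit to $u_i$ onward.*

#### 5.3.2 A Single Block

**Lemma 5** *For each block $i$ there is an event $G_i$, determined by that block's samples, whose probability is at least an absolute constant $c_0>0$. If $G_i$ occurs and the block has a steady exit, risky is tried only finitely often at $u_i$.*

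**Proof:** *The safe action stays high.* Let $\hat q_n$ be its empirical exit frequency after $n$ tries. By Lemma 1 with $\lambda=1/4$ and $\Lambda=1$, with probability at least $1-1/e$ we have $\hat q_n\ge q/2$ for all $n\ge16/q$. Include this event in $G_i$.

Let $y_n$ be the value of safe after $n$ tries, minus $v$. Whenever safe is chosen, its value equals $V_t(u_i)$. Thus $y_0\ge0$ and
$$y_n\ge\min\{y_{n-1},\ \gamma(1-\hat q_n)y_{n-1}-4\theta\}.$$
This gives $y_n\ge-4\theta n$ for $n\le16/q$. By induction, it then gives
$$Q_t(u_i,\text{safe})\ge v-64\theta/q\quad\text{for all }t.\tag{6}$$

*The risky action is unlucky.* Divide its tries into cycles. Cycle $j$ consists of $X_j$ risky tries, ending with the $j$th transition to $w_i$, followed by $X_j'$ steps at $w_i$. These lengths are independent geometric variables with mean $1/p$. Call the cycle *long* if $X_j,X_j'\ge1/p$. Include three more events in $G_i$.

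1. For all $J\le j\le2J$, both $j-p\sum_{l\le j}X_l$ and $p\sum_{l\le j}X_l'-j$ lie in $[\sqrt J,8\sqrt J]$.
2. After any $n\ge J/(2p)$ tries, risky's empirical exit frequency lies in $[q/2,2q]$.
3. At least $J/10$ of the cycles $J<j\le2J$ are long.

The variables $pX_j$ have variance in $[7/8,1]$ and bounded third moments. By the Berry–Esseen theorem, each deviation in event 1 lies in $[3\sqrt J,6\sqrt J]$ at $j=J$ with constant probability. By Kolmogorov's inequality, it then moves by at most $2\sqrt J$ with probability at least $3/4$. So event 1 has probability bounded below uniformly for large $C$.

Event 2 fails with probability at most $2e^{-Jq/(32p)}\le2e^{-C/32}$, by Lemma 1 with $\lambda=1/4$. Each cycle is long with probability at least $(7/8)^{16}>0.11$, so event 3 has probability tending to one as $C$ grows. The safe samples are independent of these three events. Hence $\Pr(G_i)\ge c_0$ for large $C$.

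Let $\hat p$ and $\hat q$ be risky's empirical probabilities of moving to $w_i$ and $u_{i-1}$. Let $\hat p'$ be the empirical probability of leaving $w_i$. During cycle $j$,
$$\frac{j-1}{\sum_{l\le j}X_l}\le\hat p\le\frac{j}{\sum_{l<j}X_l},$$
and likewise for $\hat p'$. On $G_i$, throughout cycles $J<j\le2J$, both pairs therefore have at least $J/(2p)\ge m$ samples, and
$$(1+2000\theta)p\le\hat p\le2p,\qquad p/2\le\hat p'\le(1-2000\theta)p,\qquad q/2\le\hat q\le2q.\tag{7}$$

*The risky value falls.* Put $\phi=65\theta/q$ and define
$$Z(u_i)=v-\phi,\qquad Z(w_i)=v-\phi-B,\qquad Z(u_{i-1})=v+\theta.$$
By Equation 7, the empirical backup of $Z$ at risky exceeds $Z(u_i)$ by at most
$$\gamma B(p-\hat p)+\theta+\hat q(\phi+\theta)+(\phi-v)/H\le\gamma B(p-\hat p)+200\theta\le0.$$
At $w_i$, the corresponding difference is $\gamma B(\hat p'-p)+(\phi-v)/H\le0$.

Let $e_u=(Q(u_i,\text{risky})-Z(u_i))_+$ and $e_w=(V(w_i)-Z(w_i))_+$. During these cycles, the two backups therefore satisfy
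$$e_u^{\rm new}\le(1-\hat p-\hat q)e_u+\hat pe_w,\qquad e_w^{\rm new}\le(1-\hat p')e_w+\hat p'e'.$$
Here $e'$ is the larger of the values of $e_u$ just before and just after the latest risky try. It bounds $V(u_i)-Z(u_i)$, because safe's value did not exceed risky's when that try was chosen.

If $e_u,e_w\le e$ at the start of a cycle, both remain at most $e$. After $n$ risky tries in the cycle, induction gives
$$e_u\le\Big(1-\frac q{8p}\big(1-(1-4p)^n\big)\Big)e.$$
For $n\ge1/p-1$, this is at most $(1-q/(10p))e$. In a long cycle, that bound applies to $e'$. The steps at $w_i$ then shrink the excess of $e_w$ over that bound by a factor of at most $(1-p/2)^{1/p}<2/3$. So a long cycle ends with $e_u,e_w\le(1-q/(30p))e$.

At the start of cycle $J+1$ we may take $e=H$. Put $z=Jq/p\ge C\ln H$. For large $C$, after cycle $2J$,
$$e_u\le H\exp(-z/300)<\frac1{8000\sqrt z}\le\frac\theta q.$$
Risky's value is now below $v-64\theta/q$. By Equation 6, it is never chosen again. It is thus tried at most $\sum_{j\le2J}X_j$ times. □

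#### 5.3.3 Assembling the Blocks

**Lemma 6** *The probabilities $\rho_1,\dots,\rho_k>0$ can be chosen so that all blocks have steady exits with probability at least $1-c_0/4$.*

**Proof:** Let $\delta'=c_0/(16k)$. Suppose $\rho_1,\dots,\rho_i$ have been fixed, where $0\le i<k$. We show that block $i+1$ has a steady exit with probability at least $1-4\delta'$ whenever $\bar\rho=\sum_{j>i}\rho_j$ is small enough. Choosing the $\rho_j$ successively then proves the lemma.

Let $M_i$ be the MDP with only $u_0$ and the first $i$ blocks. Exact backups and policy values in this proof refer to $M_i$. In $M_i$, every state is visited infinitely often almost surely. Eventually, the greedy policy uses only pairs that are tried infinitely often.

In the plain version, we first rule out ties in the limit. By Lemma 3, $V_\infty=V^\pi$ for any stationary policy $\pi$ made of such pairs. We have $V^\pi(u_j)\le0$, and
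$$V^\pi(w_j)=-B+\frac{\gamma p}{1-\gamma+\gamma p}V^\pi(u_j)\ge-B+V^\pi(u_j).$$
So risky's exact backup of $V_\infty$ exceeds safe's by at least $\theta$. By Lemma 3, only one of them is tried infinitely often.

The other action ends at $H/2$ or at the output of some backup. Each such output has an atomless distribution, because the rewards at $u_j$ are continuous. Almost surely, no output equals one of the finitely many numbers $V^\pi(u_j)$. The losing action therefore has a positive margin. Choose $0<\kappa\le\theta/(3H)$ so that all margins exceed $2\kappa H$ with probability at least $1-\delta'$. In the guarded version, simply take $\kappa=\theta/(3H)$.

By Hoeffding's inequality and a union bound, there is an $n_0\ge m$, independent of the $\rho_j$, with the following property. With probability at least $1-\delta'$, every empirical backup with at least $n_0$ samples is within $\kappa$ of the true one, uniformly over value functions in $[-H/2,H/2]$. If $\bar\rho\le\kappa/H$, such a backup at a pair of $M_i$ is within $2\kappa$ of its exact backup in $M_i$.

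By Lemma 3, there is a deterministic time $t_i$ at which the following holds in $M_i$ with probability at least $1-2\delta'$. Every pair of the greedy policy $\pi$ has at least $n_0$ samples, and:

- In the plain version, $\|V_{t_i}-V^\pi\|_\infty\le2\kappa H$, and every other action at a state $s$ has value below $V^\pi(s)-2\kappa H$.
- In the guarded version, $V_{t_i}(s)\le R(x)+\gamma T_xV_{t_i}+\kappa$ for every $x=(s,\pi(s))$.

If also $\bar\rho\le\delta'/t_i$, the runs in $M_i$ and in the full MDP can be coupled to agree through time $t_i$, except with probability $\delta'$. When they agree, $u_{i+1}$ has not yet been visited. Assume all these events, and consider later timesteps in the full MDP.

In the plain version, $2\kappa+\gamma\cdot2\kappa H=2\kappa H$. By induction, $Q_t(s,\pi(s))$ stays within $2\kappa H$ of $V^\pi(s)$ on $M_i$, and no other action is chosen there. Take $v=V^\pi(u_i)\in[-\theta H,0]$.

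In the guarded version, the same induction gives $Q_t(s,\pi(s))\ge V_{t_i}(s)-3\kappa H$, while $V_t\le V_{t_i}$. Take $v=V_{t_i}(u_i)$. Then $v\le V^\pi(u_i)+\kappa H\le\theta$. Also $v\ge-2\theta H$, because the safe actions and the action at $u_0$ pay at least $-2\theta$ and lead only to states $u_j$.

In both versions, the exit of block $i+1$ is steady. □

**Proof of Proposition 5:** The expected fraction of the events $G_i$ that occur is at least $c_0$. So at least $c_0k/2$ of them occur with probability at least $c_0/2$. By Lemmas 5 and 6, with probability at least $c_0/4$ there is a set $I$ of at least $c_0k/2$ blocks in which risky is eventually never tried.

Consider any policy that starts at $u_k$ and avoids risky in $I$. Crossing a block takes at most $2/q$ steps in expectation, so it reaches each $u_i$ in expected time at most $2H$. By Jensen's inequality, the expected discount on arrival is at least $\gamma^{2H}>1/10$. From its arrival at a block in $I$, the policy loses $\theta/(1-\gamma(1-q))\ge\theta/(2q)$ in that block. Its total loss is therefore at least $c_0\theta H/40$.

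For fixed $I$ and $t_0$, consider the event that risky is never tried in $I$ after $t_0$. On this event, its conditional probability tends to one almost surely, by Lévy's zero-one law. There are countably many such events, and $u_k$ is visited infinitely often. Hence $\limsup_t\mathrm{loss}_t\ge c_0\theta H/40$ with probability at least $c_0/4$. □

## 6 The Effect of Additional Backups

We now show that the extra exploration is caused by the shortage of backups. Both lower bounds below use an MDP with one state. Its risky action pays a fair Bernoulli reward, and its safe action pays $1/2-\theta$.

**Proposition 6** *Consider $R_{\max}$ with threshold $m$, or the agent that applies Equation 2 simultaneously, after each step, to every pair tried at least $m$ times. Let $\theta=1/(5\sqrt m)$. For every $\gamma$, with probability at least $3/32$, the agent has $\mathrm{loss}_t=H/(5\sqrt m)$ for all $t>2m$.*

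**Proof:** Let $Y$ be a sum of $m$ independent fair signs. Since $EY^4\le3m^2$, the Paley–Zygmund inequality and symmetry give $\Pr(Y\le-\sqrt m/2)\ge3/32$. With this probability, the first $m$ risky rewards average at most $1/2-1/(4\sqrt m)$.

On this event, the first $2m$ steps try each action $m$ times. Afterward, the two action values differ by exactly the difference of their empirical rewards. So safe is chosen forever. □

For $m=1$, two backups per step can thus lose $H/5$ forever, while one backup per step eventually loses only $\tilde O(\sqrt H)$.

To interpolate between these cases, let the guarded agent follow each step with extra guarded backups of any pairs that have at least $m$ samples. Say that it has *reuse $\ell$* if each pair is backed up at most $\ell$ times at each value of its count, including the backup of Equation 2.

**Proposition 7** *For every agent with reuse $\ell$, Propositions 1 and 3 hold with $\Phi=\min\{H/m,\ \ell S(1+\ln H)\}$. Its effective threshold is thus at least $m+H/(\ell S)$, up to logarithmic factors. For $S=B=1$, some agent with reuse $\ell$ matches this bound: with constant probability, its loss converges to $\tilde\Omega(H/\sqrt{m+H/\ell})$.*

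**Proof:** Run the induction of Proposition 1 over individual backups. Each count now occurs at most $\ell S$ times, which gives the new $\Phi$.

Equation 4 still holds. Let $\Psi_t=\sum_x\psi_t(x)$. Since all values are nonincreasing,
$$g_t\le\Psi_t-\Psi_{t+1},\qquad f(D_t(s_{t+1}))\le\psi_{t+1}(x_{t+1})+\Psi_t-\Psi_{t+1}.$$
So Lemma 4 holds with the first term of $b_t$ replaced by $2(\Psi_t-\Psi_{t+1})$. Proposition 3 follows as before.

For the lower bound, let the agent keep backing up its currently greedy action, before acting, until that action is no longer eligible for a backup. For a large constant $C$, put
$$n_1=\big\lceil C\big(m+(H/\ell)\ln(2mH)\big)\big\rceil,\qquad\theta=1/\sqrt{n_1}.$$
By the central limit theorem and Kolmogorov's inequality, with constant probability risky's empirical mean is at most $1/2-2\theta$ at every count in $[n_1,2n_1]$.

On this event, suppose risky is chosen for the $(2n_1+1)$th time. Its last $\ell n_1$ backups used these means and occurred while it was greedy. Its value is therefore at most
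$$(1/2-2\theta)H+\gamma^{\ell n_1}H<(1/2-\theta)H,$$
since $\gamma^{\ell n_1}\le(2mH)^{-C}<\theta$. But safe's value never falls below $(1/2-\theta)H$, a contradiction. So risky is abandoned, and Lévy's law gives $\mathrm{loss}_t\to\theta H$. □

## 7 Conclusion

Backing up only the pair just tried is itself a form of exploration. In the worst case and up to logarithmic factors, it adds $1/(S(1-\gamma))$ to the threshold of RTDP-RMAX. When the horizon is large compared with $SB$, this is enough for a greedy maximum-likelihood learner to become near-optimal.

Two questions remain open. We bounded the number of mistakes polynomially only for the guarded version; for the plain version we proved finiteness and a regret bound. Also, the mistakes in Proposition 5 occur at rarely visited states, so that construction does not show that the factor $\sqrt S$ is needed in Proposition 4.
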